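\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Optimal scaling of Nekrasov matrices and $H$-matrices: logarithmic bounds through nearby eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diagonal similarity can bring the infinity norm of the inverse of an $M$-matrix arbitrarily close to the reciprocal of the smallest eigenvalue modulus. We extend this property, up to a logarithmic factor, to most $H$-matrices with positive diagonal and arbitrary off-diagonal signs or phases. If such a matrix of order $n$ results from independent uniform relative perturbations of size $\varepsilon$ of given entries, the factor is $O(\log(n/(\varepsilon\beta)))$ outside an event of probability $\beta$. For every $H$-matrix, with no randomness, the complex componentwise distance to singularity is within a factor $11\ln n+13$ of the reciprocal of the optimally scaled condition number, where the general theory gives the factor $n$. The optimally scaled condition numbers of an $H$-matrix in all $p$-norms agree within a factor $22\ln n+13$. Families of Nekrasov matrices show that the logarithmic dependence on $n$ and $1/\varepsilon$ is necessary, and that the distance bound fails for purely real perturbations.
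\end{abstract}
\end{frontmatter}

\section{Introduction}

Bounds for the inverse of a matrix are needed to estimate condition numbers, to analyze iterative methods and to control errors in linear complementarity problems. Such bounds can often be improved by first multiplying the matrix by diagonal matrices with positive diagonal entries, called {\it scaling matrices}. This paper studies how much can be gained in this way for Nekrasov matrices and, more generally, for $H$-matrices.

We recall the classes involved (see \cite{BP}). A nonsingular {\it $M$-matrix} is a real matrix with nonpositive off-diagonal entries and nonnegative inverse. The {\it comparison matrix} $\mathcal M(A)$ of a complex matrix $A=(a_{ij})_{1\le i,j\le n}$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. When it is a nonsingular $M$-matrix, $A$ is an {\it $H$-matrix}. Equivalently, for some scaling matrix $S$ the product $AS$ is strictly diagonally dominant by rows ({\it SDD}). Nekrasov matrices, defined in Section 2, lie between SDD matrices and $H$-matrices.

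Orera and Pe\~na \cite{OP} construct such matrices $S$ for a Nekrasov matrix and combine them with Varah's bound \cite{Varah} to bound $\|A^{-1}\|_\infty$. Their bounds, like those of \cite{CDDL,Kol}, only use the moduli of the entries, and so they cannot go below $\|\mathcal M(A)^{-1}\|_\infty$ (cf. \cite{Varga}). When signs are taken into account, scaling still has two classical limits. The first one is the smallest modulus $q(A)$ of an eigenvalue of $A$:
\begin{equation}\label{lim1}
\inf_S\|(S^{-1}AS)^{-1}\|_\infty=\rho(|A^{-1}|)\ge \frac1{q(A)},
\end{equation}
where $\rho$ is the spectral radius. The second one is the {\it complex componentwise distance to singularity}
$$\delta(A):=\min\{d\ge0:\ A+\Delta \text{ is singular for some complex $\Delta$ with } |\Delta|\le d|A|\}.$$
It bounds the optimally scaled condition number of Bauer \cite{Bauer,Rump03}:
\begin{equation}\label{lim2}
\kappa(A):=\inf_{S_1,S_2}\cond_\infty(S_1AS_2)=\rho(|A^{-1}||A|)\ge\frac1{\delta(A)}.
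\end{equation}

For $M$-matrices both inequalities are equalities (see \cite{Rump97} for the second one). Demmel \cite{Demmel} asked whether \eqref{lim2} can be reversed in general, up to a factor depending on $n$. For real matrices and real perturbations, Rump \cite{Rump99} obtained the factor $(3+2\sqrt2)n$, and Zhang \cite{Zhang} recently lowered it to $n$ by an argument that also applies to complex matrices. Hadamard matrices show that a factor $\sqrt n$ is needed even with complex perturbations. To our knowledge, nothing better than the general bound was known for Nekrasov matrices, or even for SDD matrices.

We prove that on $H$-matrices the gap in \eqref{lim2} is always logarithmic. If the diagonal is positive, the gap in \eqref{lim1} is also logarithmic outside a small exceptional set. The reason is that an $H$-matrix has a well controlled inverse as soon as its diagonal is slightly increased. A classical argument of potential theory then replaces a polynomial factor by its logarithm.

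Section 2 develops this argument. Section 3 proves the converse of \eqref{lim1} after a small random relative perturbation of the entries. It is known that dense Gaussian perturbations reduce nonnormality, with bounds that are polynomial in $n$ and in the reciprocal of the size of the perturbation \cite{BKMS}. Our perturbations keep the zeros and signs of $A$, and our bounds, which concern the scaled inverse, are logarithmic in both quantities. Section 4 proves that $\kappa(A)\delta(A)\le 11\ln n+13$ for every $H$-matrix, discusses real perturbations and derives bounds for other norms. Section 5 presents families of matrices showing that the logarithms and the restrictions in these results are needed. We have not tried to optimize the numerical constants.

We close with some notation. Moduli and inequalities of vectors and matrices are entrywise, $\mathbf 1$ is the vector of ones, $\cond_p(A):=\|A\|_p\|A^{-1}\|_p$, and $\sigma_n(A)$ is the minimal singular value. If $A$ has nonzero diagonal entries, we write
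$$D_A:=\diag(a_{ii})_{i=1}^n,\qquad J_A:=I-D_A^{-1}A,\qquad A_\lambda:=A+\lambda D_A\quad(\lambda\in\mathbb C),$$
and $\tau(A):=q(D_A^{-1}A)$. Thus $\tau(A)$ is the smallest $|\lambda|$ for which $A_\lambda$ is singular. Observe that $\kappa(A)\ge1$, $\delta(A)\le1$ and $\delta(A)\le\tau(A)\le1+\rho(|J_A|)$.

\section{Scaling matrices and diagonal shifts}

For a complex matrix $A$ with nonzero diagonal entries, let
$$h_i(A):=\sum_{j<i}|a_{ij}|\frac{h_j(A)}{|a_{jj}|}+\sum_{j>i}|a_{ij}|,\qquad i=1,\ldots,n.$$
Then $A$ is a {\it Nekrasov matrix} if $h_i(A)<|a_{ii}|$ for all $i$. In this case, by Theorem 2.1 of \cite{OP}, there are numbers $\gamma_i$ with $\sum_{j<i}|a_{ij}|\gamma_j/|a_{jj}|<\gamma_i\le|a_{ii}|-h_i(A)$, and $AS$ is SDD for
\begin{equation}\label{S}
S=\diag(s_i)_{i=1}^n,\qquad s_i=\frac{h_i(A)+\gamma_i}{|a_{ii}|}.
\end{equation}
So all our results on $H$-matrices apply to Nekrasov matrices. We shall also use that $A$ is an $H$-matrix if and only if $\rho(|J_A|)<1$.

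The first lemma contains the estimates that come from diagonal dominance. They do not depend on $n$.

\begin{lemma}\label{right}
Let $B=(b_{ij})_{1\le i,j\le n}$ have nonzero diagonal entries, let $K>0$ and let $\re\lambda=8/K$.
\begin{itemize}
\item[(a)] If $B$ is an $H$-matrix with positive diagonal entries, then $B+\lambda I$ is nonsingular and $\rho(|(B+\lambda I)^{-1}|)\le K/8$. Moreover, $\rho(|B^{-1}|)\ge1/(2\min_i b_{ii})$.
\item[(b)] If $K\ge16$ and $\rho(|J_B|)\le1+1/K$, then $B_\lambda$ is nonsingular and $\kappa(B_\lambda)\le K/\e$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $|b_{ii}+\lambda|\ge b_{ii}+8/K$, comparing Neumann series gives
$$|(B+\lambda I)^{-1}|\le(\mathcal M(B)+(8/K)I)^{-1}.$$
The eigenvalues of $\mathcal M(B)$ have positive real part, and the first claim follows. For the second one, a diagonal similarity allows us to assume that $B$ is SDD. Let $v$ be the $i$th column of $B^{-1}$. For $j\ne i$, the equation $(Bv)_j=0$ gives $|v_j|<\|v\|_\infty$. Hence $|v_i|=\|v\|_\infty$ and $1=(Bv)_i\le2b_{ii}|v_i|\le 2b_{ii}\rho(|B^{-1}|)$.

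(b) Let $w:=|1+\lambda|\ge1+8/K$ and $r:=\rho(|J_B|)<w$. We have $B_\lambda=D_B((1+\lambda)I-J_B)$, so $B_\lambda$ is nonsingular and
$$|B_\lambda^{-1}||B_\lambda|\le(wI-|J_B|)^{-1}(wI+|J_B|).$$
The right side is a power series in $|J_B|$ with nonnegative coefficients. Therefore
$$\kappa(B_\lambda)\le\frac{w+r}{w-r}\le\frac{2K+9}{7}\le\frac K\e,$$
where the last step uses $K\ge16$.
\end{proof}

The second lemma is the general estimate with factor $n$. It is the complex form of Corollary 4.2 of \cite{Zhang}. As in that paper, we derive it from Ball's plank theorem \cite{Ball}: given $n$ linear functionals $\varphi_i$ on a finite dimensional real normed space, some $z$ in the unit ball satisfies $|\varphi_i(z)|\ge\|\varphi_i\|/n$ for all $i$.

\begin{lemma}\label{crude}
Let $B$ be a nonsingular complex matrix of order $n$, let $E\ge0$, and suppose that $y:=\rho(|B^{-1}|E)>0$. Then $B+\Delta$ is singular for some complex $\Delta$ with $|\Delta|\le(n/y)E$, and it is nonsingular whenever $|\Delta|\le dE$ with $d<1/y$.
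\end{lemma}

\begin{proof}
Take a nonzero vector $u\ge0$ with $E|B^{-1}|u=yu$, and let $U:=\diag(u_i)_{i=1}^n$. On $\mathbb C^n$ with the infinity norm, the real functional $z\mapsto\re(B^{-1}Uz)_i$ has norm $(|B^{-1}|u)_i$. So there is $z$ with $\|z\|_\infty\le1$ such that $v:=B^{-1}Uz$ satisfies $|v|\ge|B^{-1}|u/n$. Then $v\ne0$ and
$$|Bv|\le u\le\frac ny E|v|.$$
Choose diagonal matrices $T_1,T_2$ with $|T_1|\le(n/y)I$, $|T_2|=I$, $Bv=T_1E|v|$ and $|v|=T_2v$. The matrix $\Delta:=-T_1ET_2$ satisfies $(B+\Delta)v=0$. The last claim follows from $\rho(B^{-1}\Delta)\le dy<1$.
\end{proof}

The next lemma links the two estimates. It shows that a scaled inverse that is large at $\lambda=0$, and smaller a little to the right, must grow exponentially until an eigenvalue is met. The proof uses the two-constants argument of potential theory (see Chapter 4 of \cite{Ransford}) and a variant of Vesentini's theorem on the subharmonicity of the spectral radius (see Section 6.4 of \cite{Ransford}).

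\begin{lemma}\label{growth}
Let $K>0$ and $x\ge24$. There is a probability measure $\nu$ on the disc $|\lambda|\le x/K$, without atoms and depending only on $K$ and $x$, with the following property. Let $X(\lambda)$ and $Y(\lambda)$ be $n\times n$ matrices that are analytic and nonsingular in a neighborhood of this disc, and let $\Phi:=\rho(|X||Y|)$. If $\Phi(0)\ge K$, and $\Phi(\lambda)\le K/\e$ at the points of the disc with $\re\lambda=8/K$, then
\begin{equation}\label{grow}
\int\Phi^{1/4}\,d\nu\ge\big(K\e^{x/11-1}\big)^{1/4}.
\end{equation}
In particular, $\Phi(\lambda)\ge K\e^{x/11-1}$ for some $\lambda$ with $|\lambda|\le x/K$.
\end{lemma}

\begin{proof}
The function $\Phi$ is continuous, and $\Phi\ge\rho(XY)>0$. Let us check that $\ln\Phi$ is subharmonic. The function $g_k:=\mathbf 1^T(|X||Y|)^k\mathbf 1$ is a finite sum of moduli of analytic functions, so $\ln g_k$ is subharmonic. The sum of the moduli of the entries is a submultiplicative matrix norm. Hence $k^{-1}\ln g_k$ decreases to $\ln\Phi$ along $k=1,2,4,\ldots$, and the limit is subharmonic.

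Let $\eta:=8/K$ and $R:=\sqrt{x^2/64-1}$, so that $R\ge\sqrt8\,x/24>1$. Consider the half disc
$$\Omega:=\{\lambda:\ |\lambda-\eta|<R\eta,\ \re\lambda<\eta\}.$$
It contains $0$, and on its closure $|\lambda|\le\eta\sqrt{1+R^2}=x/K$. In the upper unit half disc, the harmonic measure of the semicircle at a point $z$ is $\frac2\pi\arg\frac{1+z}{1-z}$. Taking $z=\mathrm i/R$, we see that the semicircle of $\partial\Omega$ has harmonic measure
$$\theta=\frac4\pi\arctan\frac1R\le\frac4{\pi R}\le\frac{11}x$$
at $0$. Let $\nu$ be the harmonic measure of $\Omega$ at $0$, restricted to the semicircle and divided by $\theta$.

The subharmonic function $\psi:=\ln(\e\Phi/K)$ is nonpositive on the diameter of $\Omega$, and so
$$1\le \psi(0)\le\theta\int \psi\,d\nu.$$
Thus $\int \psi\,d\nu\ge x/11$. Jensen's inequality gives $\int\e^{\psi/4}d\nu\ge\e^{x/44}$, which is \eqref{grow}.
\end{proof}

\section{Bounding the scaled inverse by means of the eigenvalues}

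The inequality \eqref{lim1} cannot be reversed with a logarithmic factor for all $H$-matrices, because exact cancellations can keep the eigenvalues far from zero (see Example \ref{nilpotent}). We show that such cancellations are rare near every matrix. Given $A$ and $0<\varepsilon\le1/2$, let
\begin{equation}\label{model}
\tilde A:=\big(a_{ij}(1+t_{ij})\big)_{1\le i,j\le n},
\end{equation}
where the $t_{ij}$ are independent real random variables, uniform on $[-\varepsilon,\varepsilon]$.

We first need a polynomial bound that holds without diagonal dominance. Integrating a fractional power one variable at a time is a device of Aizenman and Molchanov \cite{AM}. Related probabilistic bounds for other componentwise condition numbers appear in \cite{CC}.

\begin{lemma}\label{moment}
Let $B$ and $C=(c_{ij})$ be complex matrices of order $n$, with $c_{ii}\ne0$ for all $i$. Let $B(t):=B+(t_{ij}c_{ij})_{1\le i,j\le n}$, with $t_{ij}$ as in \eqref{model}. Then $B(t)$ is nonsingular almost surely, and
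$$\E\big[\rho(|B(t)^{-1}||C|)^{1/4}\big]\le4\,(n^5/\varepsilon)^{1/4}.$$
\end{lemma}

\begin{proof}
The polynomial $f(t):=\det B(t)$ has degree at most one in each of its $n^2$ variables. Its coefficient of $t_{11}\cdots t_{nn}$ is nonzero, so $f(t)\ne0$ almost surely. For a set $T$ of pairs of indices, let $f_T$ be the derivative of $f$ with respect to the variables $t_\alpha$, $\alpha\in T$. We claim that
\begin{equation}\label{frac}
\E\big[|f_T/f|^{1/2}\big]\le(2/\sqrt\varepsilon)^{|T|}.
\end{equation}
We prove this by induction on $|T|$, for all nonzero polynomials of degree at most one in each variable. It is trivial if $T=\emptyset$ or $f_T\equiv0$. Otherwise, take $\alpha\in T$ and write $f=t_\alpha f_{\{\alpha\}}+g$. Then $f_{\{\alpha\}}\not\equiv0$ and, almost surely,
$$\frac{f_T}{f}=\frac{f_T}{f_{\{\alpha\}}}\cdot\frac1{t_\alpha+g/f_{\{\alpha\}}},$$
where $f_T$, $f_{\{\alpha\}}$ and $g$ do not depend on $t_\alpha$. For every $c\in\mathbb C$,
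$$\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}|s+c|^{-1/2}ds\le\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}|s|^{-1/2}ds=\frac2{\sqrt\varepsilon}.$$
Integrating first in $t_\alpha$ and applying the induction hypothesis to $f_{\{\alpha\}}$, we obtain \eqref{frac}.

Let $V:=\rho(|B(t)^{-1}||C|)$ and $y>0$. If $V\ge y$, Lemma \ref{crude} provides complex numbers $\zeta_\alpha$ with $|\zeta_\alpha|\le n/y$ such that
$$0=f(t+\zeta)=\sum_Tf_T(t)\prod_{\alpha\in T}\zeta_\alpha.$$
We divide by $f(t)$ and use the subadditivity of the square root to get
$$1\le\sum_{T\ne\emptyset}(n/y)^{|T|/2}|f_T(t)/f(t)|^{1/2}.$$
By Markov's inequality and \eqref{frac},
$$\Prob(V\ge y)\le\Big(1+2\sqrt{n/(\varepsilon y)}\Big)^{n^2}-1\le\e^{s}-1,\qquad s:=2n^2\sqrt{n/(\varepsilon y)}.$$
Since $\min\{1,\e^s-1\}\le2s$, we have $\Prob(V\ge y)\le(M/y)^{1/2}$ with $M:=16n^5/\varepsilon$. Hence
$$\E[V^{1/4}]\le\int_0^\infty\min\{1,M^{1/2}w^{-2}\}\,dw=2M^{1/4}=4\,(n^5/\varepsilon)^{1/4}.$$
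\end{proof}

We can now prove the main result of this section. Both products in its statement are always at least $1$, by \eqref{lim1} and \eqref{lim2}.

\begin{theorem}\label{generic}
Let $A$ be a complex matrix of order $n$ with nonzero diagonal entries, let $0<\varepsilon\le1/2$ and let $\tilde A$ be given by \eqref{model}. For every $y>0$, each of the events
\begin{itemize}
\item[(i)] $\tilde A$ is an $H$-matrix with positive diagonal entries and $\rho(|\tilde A^{-1}|)\,q(\tilde A)>y$,
\item[(ii)] $\tilde A$ is an $H$-matrix and $\kappa(\tilde A)\,\tau(\tilde A)>y$,
\end{itemize}
has probability at most
\begin{equation}\label{tail}
43\,(n^5/\varepsilon)^{1/4}\,\e^{-y/88}.
\end{equation}
\end{theorem}

\begin{proof}
If $y<48$, then \eqref{tail} exceeds $1$. So we can assume that $x:=y/2\ge24$.

Both parts use the following observation. Let $\Phi\ge0$ be a random function with $\E[\Phi(\lambda)^{1/4}]\le G$ for all $\lambda\ne-1$, and fix $K$. The measure $\nu$ of Lemma \ref{growth} is not random and has no atoms, so $\E\int\Phi^{1/4}d\nu\le G$. By Markov's inequality,
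\begin{equation}\label{markov}
\Prob\big(\text{\eqref{grow} holds}\big)\le G\,(\e/K)^{1/4}\e^{-x/44}.
\end{equation}
In the functions $\Phi$ below, we assign the value $+\infty$ where the matrix is singular.

(i) We can assume that $A$ has positive diagonal entries, since otherwise the event is empty. Let $a:=\min_ia_{ii}$ and $\Phi(\lambda):=\rho(|(\tilde A+\lambda I)^{-1}|)$. Since $|A|\ge aI$, Lemma \ref{moment} with $B=A+\lambda I$ and $C=A$ allows us to take $G=4(n^5/(\varepsilon a))^{1/4}$.

Suppose that the event (i) occurs. By Lemma \ref{right}(a), $\Phi(0)\ge1/(3a)$. So $K\le\Phi(0)<2K$ for one of the numbers $K=2^j/(3a)$, $j=0,1,\ldots$. For this $K$ we have $q(\tilde A)>y/\Phi(0)>x/K$, and so $\tilde A+\lambda I$ is nonsingular for $|\lambda|\le x/K$. By Lemma \ref{right}(a), we can apply Lemma \ref{growth} with $X=(\tilde A+\lambda I)^{-1}$ and $Y=I$, and \eqref{grow} holds. Summing \eqref{markov} over $j$, the probability of (i) is at most
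$$\frac{4(3\e)^{1/4}}{1-2^{-1/4}}\,(n^5/\varepsilon)^{1/4}\e^{-x/44},$$
and the first factor is less than $43$.

(ii) Let $\Phi(\lambda):=\kappa(\tilde A_\lambda)$. The matrix $\tilde A_\lambda=\tilde A+\lambda D_{\tilde A}$ is obtained by multiplying the entries of $A_\lambda$ by the factors $1+t_{ij}$. In particular, $|\tilde A_\lambda|\le\frac32|A_\lambda|$. For $\lambda\neq-1$, Lemma \ref{moment} with $B=C=A_\lambda$ allows us to take $G=4(3n^5/(2\varepsilon))^{1/4}$. For $K\ge16$, consider the event
$$\mathcal E_K:=\big\{\rho(|J_{\tilde A}|)\le1+1/K,\quad\kappa(\tilde A)\ge K,\quad\tau(\tilde A)>x/K\big\}.$$
On this event, by Lemma \ref{right}(b), we can apply Lemma \ref{growth} with $X=\tilde A_\lambda^{-1}$ and $Y=\tilde A_\lambda$. Since $4(3\e/2)^{1/4}<6$, we deduce from \eqref{markov} that
\begin{equation}\label{EK}
\Prob(\mathcal E_K)\le6\left(\frac{n^5}{\varepsilon K}\right)^{1/4}\e^{-x/44}.
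\end{equation}
If the event (ii) occurs, then $\tau(\tilde A)<2$ and so $\kappa(\tilde A)>24$. Thus $\mathcal E_K$ occurs for the power $K=2^j$, $j\ge4$, such that $K\le\kappa(\tilde A)<2K$. The result follows because $6\sum_{j\ge4}2^{-j/4}<43$.
\end{proof}

For a Nekrasov matrix, the scaling matrix \eqref{S} gives an explicit range of $\varepsilon$ in which $\tilde A$ is always an $H$-matrix.

\begin{corollary}\label{nek}
Let $A$ be a Nekrasov matrix of order $n$ with positive diagonal entries, let $s_i$ be given by \eqref{S}, and let $r:=\max_i\sum_{j\ne i}|a_{ij}|s_j/(a_{ii}s_i)<1$. Let $0<\varepsilon\le(1-r)/2$ and $0<\beta<1$. Then, with probability at least $1-\beta$, there is a scaling matrix $Z$ such that the matrix $\tilde A$ of \eqref{model} satisfies
$$\frac1{q(\tilde A)}\le\|(Z^{-1}\tilde AZ)^{-1}\|_\infty\le\frac{110}{q(\tilde A)}\,\ln\frac{12n}{\varepsilon\beta}.$$
\end{corollary}

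\begin{proof}
Since $r(1+\varepsilon)<1-\varepsilon$, the matrix $\tilde AS$ is SDD. For $y:=110\ln(12n/(\varepsilon\beta))$, the bound \eqref{tail} equals $43\cdot12^{-5/4}\varepsilon\beta^{5/4}<\beta$. Applying Theorem \ref{generic} with a slightly smaller value of $y$, we get $\rho(|\tilde A^{-1}|)<b:=y/q(\tilde A)$ with probability at least $1-\beta$. In that case $z:=(bI-|\tilde A^{-1}|)^{-1}\mathbf 1$ is positive and $|\tilde A^{-1}|z\le bz$. So $Z:=\diag(z_i)_{i=1}^n$ satisfies the upper bound. The lower bound is \eqref{lim1}.
\end{proof}

Unlike $S$, the matrix $Z$ depends on the signs of $A$, and our formula for it uses the inverse. The corollary describes what scaling can attain, and it does not share the low computational cost of the bounds of \cite{OP}.

The next result concerns the condition number of the unperturbed matrix. It holds for every $H$-matrix, whether or not $\tilde A$ stays in this class.

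\begin{theorem}\label{nearby}
Let $A$ be an $H$-matrix of order $n$, let $\kappa:=\kappa(A)$ and $0<\varepsilon\le1/(4\kappa)$, and let $\tilde A$ be given by \eqref{model}. Then $\kappa\,\tau(\tilde A)\ge3/5$ always and, for every $y>0$,
$$\Prob\big(\kappa\,\tau(\tilde A)>y\big)\le8\left(\frac{n^5}{\varepsilon\kappa}\right)^{1/4}\e^{-y/88}.$$
\end{theorem}

\begin{proof}
If $\tilde A_\lambda$ is singular, then $(1+\varepsilon)(1+|\lambda|)-1\ge\delta(A)\ge1/\kappa$. Since $\varepsilon\le 1/(4\kappa)\le1/4$, this gives $|\lambda|\ge3/(5\kappa)$. In particular, $\tilde A$ is nonsingular. We also have
$$\rho(|J_{\tilde A}|)\le\frac{1+\varepsilon}{1-\varepsilon}\le1+\frac2{3\kappa}.$$

Let us see that $\kappa(\tilde A)\ge\kappa/2$. Otherwise $P:=|\tilde A^{-1}||A|$ satisfies $\rho(P)\le\kappa(\tilde A)/(1-\varepsilon)<2\kappa/3$, and so $\varepsilon\rho(P)<1/6$. The Neumann series of $A^{-1}$ around $\tilde A$ gives $|A^{-1}||A|\le\sum_{k\ge0}\varepsilon^kP^{k+1}$. Hence $\kappa\le\frac65\rho(P)<\kappa$, a contradiction.

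The bound is trivial for $y\le88$, so let $y>88$. If $\kappa<32$, the event is empty because $\tau(\tilde A)\le8/3$. If $\kappa\ge32$, it is contained in $\mathcal E_K$ with $K=\kappa/2$ and $x=y/2$, and \eqref{EK} finishes the proof.
\end{proof}

For instance, fix $c\ge1$ and take $\varepsilon=n^{-c}/(4\kappa)$. With probability at least $1-n^{-c}$, the single eigenvalue modulus $\tau(\tilde A)$ then determines $\kappa(A)$ within a factor $O(\log n)$.

\section{Distance to singularity and bounds for other norms}

The statements of this section are deterministic. We start by showing that a shift of the diagonal brings any $H$-matrix very close to a singular matrix.

\begin{lemma}\label{shift}
Let $A$ be an $H$-matrix of order $n$, let $\kappa:=\kappa(A)$ and let $x\ge32$. Then there is $\lambda\in\mathbb C$ such that
$$|\lambda|\le\frac x\kappa\qquad\text{and}\qquad\delta(A_\lambda)\le\frac{n\,\e^{1-x/11}}{\kappa}.$$
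\end{lemma}

\begin{proof}
If $\tau(A)\le x/\kappa$, we can choose $\lambda$ with $A_\lambda$ singular. Otherwise $\kappa>x/\tau(A)>16$. By Lemma \ref{right}(b), we can apply Lemma \ref{growth} with $K=\kappa$, $X=A_\lambda^{-1}$ and $Y=A_\lambda$. So $\kappa(A_\lambda)\ge\kappa\,\e^{x/11-1}$ for some $\lambda$ with $|\lambda|\le x/\kappa$. Now we use Lemma \ref{crude} with $B=A_\lambda$ and $E=|A_\lambda|$.
\end{proof}

Besides $\delta(A)$, we consider the distance to singularity by diagonal perturbations,
$$d(A):=\min\{\|\Delta\|_\infty:\ \Delta\text{ is complex and diagonal, and } A+\Delta\text{ is singular}\}.$$

\begin{theorem}\label{distance}
Let $A$ be an $H$-matrix of order $n$. Then
\begin{equation}\label{dist1}
\frac1{\delta(A)}\le\kappa(A)\le\frac{11\ln n+13}{\delta(A)}
\end{equation}
and, with the infimum taken over all scaling matrices,
\begin{equation}\label{dist2}
\frac1{d(A)}\le\inf_S\|(S^{-1}AS)^{-1}\|_\infty\le\frac{11\ln n+12}{d(A)}.
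\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{crude}, with $E=|A|$ and with $E=I$, gives the lower bounds, and also the upper bounds when $n\le12$. Let $n>12$ and $x:=11\ln n+11>32$.

Let $\kappa:=\kappa(A)$. If $\kappa\le x$, then \eqref{dist1} holds because $\delta(A)\le1$. Otherwise Lemma \ref{shift} provides $\lambda$ with $|\lambda|\le x/\kappa<1$ and a singular matrix $A+\lambda D_A+\Delta$ with $|\Delta|\le|A_\lambda|/\kappa\le2|A|/\kappa$. Hence $\delta(A)\le(x+2)/\kappa$.

The quantities in \eqref{dist2} do not change if the rows of $A$ are multiplied by numbers of modulus one. So we can assume that $A$ has positive diagonal entries. Let $K:=\rho(|A^{-1}|)$. If $q(A)\le x/K$, then $d(A)\le x/K$. Otherwise, by Lemmas \ref{right}(a) and \ref{growth}, there is $\lambda$ with $|\lambda|\le x/K$ and $\rho(|(A+\lambda I)^{-1}|)\ge nK$. By Lemma \ref{crude} with $E=I$, we have $d(A+\lambda I)\le1/K$, and so $d(A)\le(x+1)/K$.
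\end{proof}

The number $1/d(A)$ is the sign-complex spectral radius of $A^{-1}$ (see \cite{RumpC}). Thus, for inverses of $H$-matrices, \eqref{dist2} replaces the factor $n$ of Theorem 1.7 of \cite{Zhang} by a logarithm.

For a real $H$-matrix, the nearest real singular matrix can be much farther away than \eqref{dist1} suggests (see Example \ref{real}). However, one complex scalar is enough.

\begin{corollary}\label{onescalar}
Let $A$ be a real $H$-matrix of order $n$. Then there are a real matrix $B$ and $\lambda\in\mathbb C$ such that $B+\lambda D_B$ is singular and
$$|B-A|\le\frac{|A|}{4\kappa(A)},\qquad|\lambda|\le\frac{110\ln n+214}{\kappa(A)}.$$
\end{corollary}

\begin{proof}
Take $\varepsilon=1/(4\kappa(A))$ and $y=110\ln n+214$ in Theorem \ref{nearby}. The bound becomes $8\sqrt2\,\e^{-214/88}<1$, so some realization $B$ of $\tilde A$ has $\tau(B)\le y/\kappa(A)$.
\end{proof}

We now turn to other norms. Let $\kappa_p(A):=\inf_{S_1,S_2}\cond_p(S_1AS_2)$. It is known that $\kappa_p(A)\le\kappa(A)$ for every nonsingular $A$ and $1\le p\le\infty$ (see \cite{Bauer,Rump03}). For general matrices the ratio $\kappa(A)/\kappa_2(A)$ can be $n$ (see Example \ref{hadamard}).

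\begin{theorem}\label{pnorms}
Let $A$ be an $H$-matrix of order $n$ and let $1\le p\le\infty$. Then
$$\kappa(A)\le(22\ln n+13)\,\kappa_p(A).$$
\end{theorem}

\begin{proof}
Each $S_1AS_2$ is an $H$-matrix with the same value $\kappa:=\kappa(A)$. So it suffices to prove the bound with $\cond_p(A)$ instead of $\kappa_p(A)$. We use that $\max_{i,j}|m_{ij}|\le\|M\|_p\le n\max_{i,j}|m_{ij}|$ for any matrix $M=(m_{ij})$ of order $n$, and that $\|M\|_p\ge\|A\|_p/\cond_p(A)$ if $A+M$ is singular.

Lemma \ref{crude} gives $\kappa\le n^2\cond_p(A)$, which settles the case $n\le2$. Let $n\ge3$ and $x:=22\ln n+11>32$. Since $\cond_p(A)\ge1$, we can assume that $\kappa>x$. By Lemma \ref{shift}, there is a singular matrix $A+\lambda D_A+\Delta$ with $|\lambda|\le x/\kappa$ and $|\Delta|\le2|A|/(n\kappa)$. Then $\|\lambda D_A+\Delta\|_p\le(x+2)\|A\|_p/\kappa$, and so $\kappa\le(x+2)\cond_p(A)$.
\end{proof}

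If $A$ is a real symmetric $H$-matrix with positive diagonal entries, the eigenvalues of $D_A^{-1/2}AD_A^{-1/2}$ lie in $[\tau(A),2)$. Theorem \ref{pnorms} with $p=2$ then gives $\kappa(A)\tau(A)\le44\ln n+26$. Since the real matrix $A-\tau(A)D_A$ is singular, this case needs neither randomness nor complex perturbations.

Our last bound concerns the unscaled inverse. Its elementary proof follows the usual passage from relaxation times to mixing times of Markov chains (see \cite{Chat}, where singular values of the generator are used).

\begin{theorem}\label{singular}
Let $B$ be an SDD matrix of order $n$. Then
$$\|B^{-1}\|_\infty\le\frac{2\ln n+4}{\sigma_n(B)}.$$
Consequently, if $A$ is a Nekrasov matrix of order $n$ and $S$ is given by \eqref{S}, then $\|A^{-1}\|_\infty\le(2\ln n+4)\|S\|_\infty/\sigma_n(AS)$.
\end{theorem}

\begin{proof}
Multiplying the rows by numbers of modulus one, we can assume that $B$ has positive diagonal entries. Let $\alpha:=\sigma_n(B)/4$ and $Q:=\alpha(B+\alpha I)^{-1}$. Then $\|Q\|_2\le1/3$. In each row of $B+\alpha I$, the diagonal entry exceeds the sum of the other moduli by at least $\alpha$, so Varah's bound \cite{Varah} gives $\|Q\|_\infty\le1$. Since $B^{-1}=\alpha^{-1}\sum_{k\ge1}Q^k$,
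$$\alpha\|B^{-1}\|_\infty\le\sum_{k\ge1}\min\{1,\sqrt n\,3^{-k}\}\le\int_0^\infty\min\{1,\sqrt n\,3^{-s}\}\,ds=\frac{\ln n+2}{2\ln3}.$$
This proves the first claim. The second one follows from $A^{-1}=S(AS)^{-1}$.
\end{proof}

The lower bound for the minimal singular value in \cite{OP} rests on the inequality $\sigma_n(A)\ge(\|A^{-1}\|_1\|A^{-1}\|_\infty)^{-1/2}$. By Theorem \ref{singular}, this inequality loses at most a factor $2\ln n+4$ when $A$ and $A^T$ are SDD.

\section{Examples and sharpness of the bounds}

We shall use that the spectral radius of a nonnegative matrix is at least its smallest row sum, and that $\kappa(A)\ge\rho(|A^{-1}|)\min_i|a_{ii}|$. The first family shows that the order $\log n$ cannot be improved, even for real SDD matrices with three nonzero entries in each row.

\begin{example}\label{butterfly}
Let $k\ge2$, $n:=k2^k$ and
$$H_\ell:=I_{2^{\ell-1}}\otimes\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_{2^{k-\ell}},\qquad\ell=1,\ldots,k.$$
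Let $W$ be the $k\times k$ block matrix whose only nonzero blocks are $H_\ell$ in the positions $(\ell,\ell+1)$, with indices modulo $k$. Then $\sqrt2\,W$ is orthogonal and $|W|$ is doubly stochastic. With $r:=2^{-1/k}$, the matrix $A:=I-rW$ is SDD, and hence Nekrasov. Since $\sigma_n(A)\ge1-2^{-1/2}>0.29$ and $\||A|\|_2\le2$, we have
$$\delta(A)>1/7,\qquad d(A)>1/4,\qquad\cond_2(A)<6.$$

On the other hand, $A^{-1}=\sum_{j\ge0}r^jW^j$. For $0\le j<k$, the matrices $W^j$ occupy disjoint blocks, the row sums of $|W^j|$ equal $1$, and $r^j\ge1/2$. For $j\ge k$, each row of $W^j$ has at most $2^k$ nonzero entries and Euclidean norm $2^{-j/2}$, so $\sum_{j\ge k}\|W^j\|_\infty<4$. Therefore all row sums of $|A^{-1}|$ exceed $k/2-4$, and
$$\kappa(A)\ge\rho(|A^{-1}|)\ge k/2-4\ge\tfrac14\log_2n-4.$$
So Theorems \ref{distance}, \ref{pnorms} (for $p=2$) and \ref{singular} are sharp up to constant factors.

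Now let $\varepsilon:=1/(16k^2)$. Since $1-r\ge1/(2k)$, every $\tilde A$ is SDD and $\|A^{-1}\|_\infty\le2k$. Both $\|\tilde A-A\|_\infty$ and $\|\tilde A-A\|_2$ are at most $2\varepsilon$. It follows that $\|\tilde A^{-1}-A^{-1}\|_\infty<1$, $q(\tilde A)\ge1/4$ and $\tau(\tilde A)\ge1/5$. Thus, for large $k$, both products in Theorem \ref{generic} are at least a constant times $\log n$ for every $\tilde A$, while $\log(1/\varepsilon)=O(\log\log n)$.
\end{example}

The second family shows that Theorem \ref{generic} needs an exceptional set, and that the term $\log(1/\varepsilon)$ is also necessary.

\begin{example}\label{nilpotent}
Let $L\ge2$ and $n:=2L$. Consider the $L\times L$ block matrix
\begin{equation}\label{cyclic}
A=I-W=\begin{pmatrix}I&&&-C\\-I&I&&\\&\ddots&\ddots&\\&&-I&I\end{pmatrix},\qquad C=\frac14\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\end{equation}
It is a Nekrasov matrix, with $h_i(A)=1/2$ for all $i$. Since $W^L=\diag(C,\ldots,C)$ and $C^2=0$, we have $q(A)=\tau(A)=1$. The blocks of $A^{-1}$ are $I+C$ on and below the diagonal, and $C$ above it. Hence $\kappa(A)\ge\rho(|A^{-1}|)\ge n/4$, and the gap in \eqref{lim1} is at least $n/4$.

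Let $\varepsilon:=4^{-L}$ with $L$ large. Every $\tilde A$ is still a Nekrasov matrix, and $\|\tilde A^{-1}-A^{-1}\|_\infty=O(L^2\varepsilon)$. Let $|\lambda|\le1/4$, and let $B$ be either $\tilde A+\lambda I$ or $\tilde A_\lambda$. Then $J_B^L$ is block diagonal, with blocks $(1+\lambda)^{-L}(C+O(L\varepsilon))$. The trace and the determinant of $C+O(L\varepsilon)$ are $O(L\varepsilon)$, so
$$\rho(J_B)^L=O\big((4/3)^L\sqrt{L\varepsilon}\big)=O\big(\sqrt L\,(2/3)^L\big),$$
and $B$ is nonsingular. Thus $q(\tilde A)$ and $\tau(\tilde A)$ exceed $1/4$. Both products in Theorem \ref{generic} are then at least a constant times $\log(1/\varepsilon)$ for every $\tilde A$, while $\log n=O(\log\log(1/\varepsilon))$.
\end{example}

The next family, a variant of an example of Rump \cite{Rump99}, shows that the scalar $\lambda$ in Corollary \ref{onescalar} cannot be required to be real.

\begin{example}\label{real}
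Let $A$ have the form \eqref{cyclic}, with $n\ge2$ blocks of order one and $C=-1/2$. It is a Nekrasov matrix. The entries of $A^{-1}$ are $2/3$ and $-1/3$, so $\kappa(A)\ge n/3$. The expansion of $\det A$ has exactly two nonzero terms, both positive. Hence no real relative perturbation of size less than $1$ makes $A$ singular.
\end{example}

Finally, the logarithmic bounds do not extend to arbitrary nonsingular matrices.

\begin{example}\label{hadamard}
Let $A$ be a Hadamard matrix of order $n$, so that its entries are $\pm1$ and $A^{-1}=A^T/n$. Then $\kappa(A)=n$, $\kappa_2(A)=1$, $\rho(|A^{-1}|)\,q(A)=\sqrt n$ and $\delta(A)\ge\sigma_n(A)/\||A|\|_2=n^{-1/2}$. In particular, $\kappa(A)\delta(A)\ge\sqrt n$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AM} M. Aizenman, S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys. 157 (1993) 245--278.

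\bibitem{Ball} K. Ball, The plank problem for symmetric bodies, Invent. Math. 104 (1991) 535--543.

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, Comm. Pure Appl. Math. 74 (2021) 2114--2131.

\bibitem{Bauer} F.L. Bauer, Optimally scaled matrices, Numer. Math. 5 (1963) 73--87.

\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{Chat} S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.

\bibitem{CC} D. Cheung, F. Cucker, Smoothed analysis of componentwise condition numbers for sparse matrices, IMA J. Numer. Anal. 35 (2015) 74--88.

\bibitem{CDDL} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v cki, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219 (2013) 5020--5024.

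\bibitem{Demmel} J.W. Demmel, The componentwise distance to the nearest singular matrix, SIAM J. Matrix Anal. Appl. 13 (1992) 10--19.

\bibitem{Kol} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, J. Math. Sci. 199 (2014) 432--437.

\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019) 119--127.

\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

\bibitem{Rump97} S.M. Rump, Bounds for the componentwise distance to the nearest singular matrix, SIAM J. Matrix Anal. Appl. 18 (1997) 83--103.

\bibitem{Rump99} S.M. Rump, Ill-conditioned matrices are componentwise near to singularity, SIAM Rev. 41 (1999) 102--112.

\bibitem{Rump03} S.M. Rump, Optimal scaling for $p$-norms and componentwise distance to singularity, IMA J. Numer. Anal. 23 (2003) 1--9.

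\bibitem{RumpC} S.M. Rump, Perron--Frobenius theory for complex matrices, Linear Algebra Appl. 363 (2003) 251--273.

\bibitem{Varah} J.M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3--5.

\bibitem{Varga} R.S. Varga, On diagonal dominance arguments for bounding $\|A^{-1}\|_\infty$, Linear Algebra Appl. 14 (1976) 211--217.

\bibitem{Zhang} T. Zhang, Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture, arXiv:2603.07423 (2026).

\end{thebibliography}
\end{document}
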